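\documentclass[12pt,oneside]{amsart}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}
\newcommand{\D}{\mathcal{D}}

\begin{document}

\title[Normality and Hin\v{c}in's theorem]{Normality and Hin\v{c}in's theorem for products of bounded free random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We find how far the limit theorems for products of free positive or unitary variables extend to $*$-distributions, for uniformly bounded infinitesimal arrays. If the variables are normal, every limit is infinitely divisible and independent of the order of the factors. Among limits with nonzero mean, no larger semigroup consists of infinitely divisible laws, and no larger semigroup is commutative. We also construct an array whose limit has no convolution root of any order $j\geq2$.
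\end{abstract}
\maketitle

\section{Introduction}

By a \emph{variable} we mean an element $x$ of a von Neumann algebra with a faithful normal tracial state $\tau$. Its \emph{law}, or $*$-distribution, is the functional $\mu_x(P)=\tau(P(x,x^*))$ on $\mathbb{C}\langle X,X^*\rangle$. Convergence of laws is pointwise convergence, and free always means $*$-free. If $a$ and $b$ are free, the law of $ab$ depends only on $\mu_a$ and $\mu_b$, and we denote it by $\mu_a\boxtimes\mu_b$. For unitary variables this is the free multiplicative convolution on the circle $\mathbb{T}$. For positive variables it contains the convolution on $\mathbb{R}_+$, whose moments are the numbers $\tau((ab)^k)$. A law $\mu$ is \emph{infinitely divisible} if for each $j\geq2$ there is a law $\nu$ with $\nu^{\boxtimes j}=\mu$. We call $\{x_{nk}:n\geq1,\,1\leq k\leq k_n\}$ a \emph{bounded infinitesimal array} if the variables in each row are free and
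\[
\sup_{n,k}\|x_{nk}\|<\infty,\qquad\lim_{n\to\infty}\max_{1\leq k\leq k_n}\|x_{nk}-1\|_2=0.
\]
Our subject is the limit laws of the products
\[
\Pi_n=\lambda_nx_{n1}x_{n2}\cdots x_{nk_n},\qquad\lambda_n\in\mathbb{C}\setminus\{0\}.
\]

The corresponding problem for measures on $\mathbb{R}_+$ or on $\mathbb{T}$ has been solved, with no boundedness assumption. After the work of Bercovici and Pata \cite{BP} on identically distributed rows, Bercovici and Wang \cite{BW} gave convergence criteria for arbitrary infinitesimal arrays; see also \cite{CG}. Their criteria involve only sums over a row, so the order of the factors plays no role. Moreover, all limits are infinitely divisible; this is the multiplicative form of Hin\v{c}in's theorem \cite{BB,CG}. Later work has strengthened the mode of convergence \cite{BHWZ} and supplied rates in the central limit case \cite{BGT}. The theory on $\mathbb{R}_+$ also governs $\Pi_n^*\Pi_n$ for arbitrary factors, but it does not describe the law of $\Pi_n$.

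We show that, for bounded arrays and limits with nonzero mean, these two features of the theory extend exactly as far as normality. Both hold for normal variables with arbitrary spectra in $\mathbb{C}$ (Theorems \ref{thm:normal} and \ref{thm:haar}). Hin\v{c}in's theorem fails, however, for an array made of the matrix $\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$ and the numbers $1$ and $2$: its limit has no root of any order $j\geq2$ (Theorem \ref{thm:roots}). Every departure from normality that survives in the limit causes a failure as well. Let $\pi_t$ be the limit of the $n$-th $\boxtimes$-powers of $(1-t/n)\delta_1+(t/n)\delta_2$. Suppose that the products of a bounded infinitesimal array converge to a law $\mu$ with nonzero mean. Then
\[
\Delta=\lim_{n\to\infty}\sum_{k=1}^{k_n}\|x_{nk}^*x_{nk}-x_{nk}x_{nk}^*\|_2^2
\]
exists. If $\Delta=0$, then $\mu$ is also the limit of a normal array. If $\Delta>0$, then $\mu\boxtimes\pi_t\neq\pi_t\boxtimes\mu$ for all $t>0$, and $\mu\boxtimes\pi_t$ is not infinitely divisible for large $t$ (Theorem \ref{thm:sharp}). The proof rests on an exact identity, according to which the third moment of $\Pi_n^*\Pi_n-\Pi_n\Pi_n^*$ records the signed area of a planar path traced by the factors. We do not treat unbounded normal arrays.

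The closest earlier result on the positive side that we know is the factorization theorem of Hall and Ho \cite[Theorem 4.3]{HH}, which implies that the laws of free multiplicative Brownian motions commute. On the negative side, the convolution of $k$-tuples studied by Mastnak and Nica \cite{MN} is noncommutative for $k\geq2$. It is a different operation from ours, because taking adjoints reverses a product. Hin\v{c}in's theorem is also known to fail for monotone convolution \cite{FHS,SH}. The idea of taking logarithms in a group of distributions comes from \cite{V,MN}, and the action on polynomials in traces comes from \cite{Ce,DHK}.

Section 2 represents $\boxtimes$ by triangular matrices. Normal arrays are treated in Section 3, and the limit without roots is constructed in Section 4. Section 5 contains the area identity and the necessity of normality.

\section{Preliminaries}

Write $\D$ for the set of laws and $\D^\times$ for the set of laws with nonzero mean. The law of a normal variable is identified with its spectral distribution on $\mathbb{C}$. The set $\D$ is convex, the laws of variables of norm at most $R$ form a compact set, and $\boxtimes$ is associative and continuous. We refer to \cite{NS} for free cumulants and other standard material.

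Let $a$ and $b$ be free. Then $\tau(ab)=\tau(a)\tau(b)$ and $\|ab\|_2=\|a\|_2\|b\|_2$. The conditional expectation of $abb^*a^*$ onto $W^*(a)$ is $\|b\|_2^2\,aa^*$, so
\begin{equation}\label{eq:factor}
\|a\|\,\|b\|_2\leq\|ab\|.
\end{equation}
For a positive variable $A\neq0$, set $\psi_A(w)=\sum_{k\geq1}\tau(A^k)w^k$ and $S_A(z)=(1+z)\psi_A^{-1}(z)/z$ near zero. Voiculescu's theorem \cite{V} gives $S_{(ab)^*ab}=S_{a^*a}S_{b^*b}$. In particular, the distribution of $\Pi_n^*\Pi_n$ does not depend on the order of the factors.

For $x\neq0$, let $r(x)$ and $K(x)$ be the coefficients of $z$ and $z^3$ in $-\log S_{x^*x}(z)$. They are additive over free products and unchanged by scalar factors. They are rational functions of the first four moments of $x^*x$, with powers of $\tau(x^*x)$ as denominators, and
\[
r(x)=\frac{\tau((x^*x)^2)}{\tau(x^*x)^2}-1.
\]
Functions of a variable that depend only on its law will also be written as functions of the law. The following bound is in the spirit of Kargin \cite{K}.

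\begin{lem}\label{lem:norm}
Given $R\geq1$ and $V\geq0$, there is a constant $M$ with the following property. If $x_1,\dots,x_k$ are free and nonzero, $\|x_i\|^2\leq R\|x_i\|_2^2$, and $\sum_ir(x_i)\leq V$, then $\|x_1\cdots x_k\|\leq M\prod_i\|x_i\|_2$.
\end{lem}

\begin{proof}
We may suppose that $\|x_i\|_2=1$. Then $A_i=x_i^*x_i$ has mean $1$, spectrum in $[0,R]$, and variance $r_i=r(x_i)\leq R$. Taylor's formula for $t\mapsto tw/(1-tw)$ at $t=1$ gives
\[
\psi_{A_i}(w)=\frac{w}{1-w}+r_iw^2\theta_i(w),\qquad|\theta_i(w)|\leq8\quad\text{for }|w|\leq\frac1{2R}.
\]
Hence there is $\varepsilon=\varepsilon(R)\in(0,1)$ such that $w=\psi_{A_i}^{-1}(z)$ is analytic for $|z|\leq\varepsilon$, with $|w|\leq2|z|\leq1/(2R)$. We have $S_{A_i}(z)-1=-r_iw^2(1-w)\theta_i(w)/z$. After decreasing $\varepsilon$, this has modulus at most $r_i/(2R)\leq1/2$. Thus $S=\prod_iS_{A_i}$ satisfies $|1/S(z)|\leq e^V$ for $|z|\leq\varepsilon$. By Lagrange inversion, the $l$-th moment of $|x_1\cdots x_k|^2$ is $1/l$ times the coefficient of $z^{l-1}$ in $((1+z)/S(z))^l$. By Cauchy's estimate it is at most $(2e^V/\varepsilon)^l$, so $M^2=2e^V/\varepsilon$ works.
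\end{proof}

Fix an integer $d\geq2$. For a functional $L$ on $\mathbb{C}\langle X,X^*\rangle$, let $\|L\|_d$ be the maximum of $|L(w)|$ over words $w$ of length at most $d$. Let $E_d$ be the real span of the functionals $\nu-\delta_1$, $\nu\in\D$, restricted to such words. Let $V_d$ be the complex space of functions on $\D$ spanned by the \emph{monomials}
\[
\mu\mapsto\mu(w_1)\cdots\mu(w_l),\qquad l\geq0,
\]
where the $w_i$ are nonempty words of total length at most $d$. Both spaces have finite dimension. If $\deg P\leq d$, then $F_P(\mu)=\mu(P)$ belongs to $V_d$.

\begin{lem}\label{lem:T}
For $\nu\in\D$, the formula $(T_\nu F)(\mu)=F(\mu\boxtimes\nu)$ defines a linear operator on $V_d$, and the following hold.
\begin{enumerate}
\item $T_{\mu\boxtimes\nu}=T_\mu T_\nu$, $T_{\delta_1}=I$, and $(T_\nu F_P)(\delta_1)=\nu(P)$.
\item In a suitable basis, all $T_\nu$ are upper triangular, with entries that are polynomials in the moments of $\nu$ of order at most $d$. Each diagonal entry has the form $\nu(X)^i\nu(X^*)^j\nu(XX^*)^k$, with exponents independent of $\nu$.
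\item There is an injective real linear map $\Gamma:E_d\to\operatorname{End}(V_d)$ such that
\[
T_\nu=I+\Gamma(\nu-\delta_1)+O(\|\nu-\delta_1\|_d^2)
\]
when $\|\nu\|_d$ stays bounded. If $L(X)=0$, then $\Gamma(L)$ has real spectrum.
\end{enumerate}
\end{lem}

\begin{proof}
Let $a,b$ be free with laws $\mu,\nu$, and let $w$ be a word of length $l$. Up to a cyclic rotation, $w(ab,b^*a^*)=a_1b_1\cdots a_lb_l$, where $a_i\in\{a,a^*\}$ are the letters of $w(a,a^*)$ and $b_i\in\{1,b,b^*,bb^*\}$. By \cite[Theorem 14.4]{NS},
\[
(\mu\boxtimes\nu)(w)=\sum_{\pi\in NC(l)}\kappa_\pi[a_1,\dots,a_l]\,\tau_{\pi^c}[b_1,\dots,b_l],
\]
where $\pi^c$ is the Kreweras complement. Express the cumulants through moments. The result is $\mu(w)\prod_i\tau(b_i)$ plus a combination of monomials in $\mu$ of total length $l$ with at least two factors, whose coefficients are polynomials in the moments of $\nu$ of order at most $l$. So $T_\nu$ multiplies each monomial by a number of the form stated in (2), modulo monomials with more factors. A basis of monomials adapted to the filtration by the number of factors gives (2). Assertion (1) follows from associativity.

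For (3), let $\Gamma$ be the differential at $\delta_1$ of the polynomial map $\nu\mapsto T_\nu$. Differentiate (1) and (2) along the segments from $\delta_1$ to points of $\D$. We find that $(\Gamma(L)F_P)(\delta_1)=L(P)$, so $\Gamma$ is injective, and that $\Gamma(L)$ is triangular with diagonal entries $iL(X)+j\overline{L(X)}+kL(XX^*)$, where $i,j,k$ are the exponents in (2).
\end{proof}

Thus a sequence of laws converges in all moments exactly when the associated operators converge for every $d$. We also need the differential of $K$. By implicit differentiation, the $S$-transform of $(1-\varepsilon)\delta_1+\varepsilon\rho$ has derivative $\int(1-t)(1+z-tz)^{-1}\,d\rho(t)$ at $\varepsilon=0$; compare \cite[Proposition 2.2]{BW}. Taking the coefficient of $z^3$, we obtain
\begin{equation}\label{eq:K}
K(x)=\tau((x^*x-1)^4)+O(\|\mu_x-\delta_1\|_8^2)\qquad\text{as }\mu_x\to\delta_1.
\end{equation}

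A bounded infinitesimal array is \emph{centered} if $\tau(x_{nk})=1$ for all $n,k$. After discarding finitely many rows, any array can be centered by dividing each variable by its mean and adjusting $\lambda_n$. For a centered array, let $\mu_{nk}$ be the law of $x_{nk}$ and put $s_{nk}=\|x_{nk}-1\|_2^2$. A word of length at least two in $x_{nk}-1$ and its adjoint has trace $O(s_{nk})$, and therefore
\begin{equation}\label{eq:small}
\|\mu_{nk}-\delta_1\|_d=O(s_{nk}).
\end{equation}
Also $\tau(\Pi_n)=\lambda_n$ and $\|\Pi_n\|_2^2=|\lambda_n|^2\prod_k(1+s_{nk})$. If the laws of $\Pi_n$ have a limit in $\D^\times$, it follows that $\lambda_n$ has a nonzero limit and that
\begin{equation}\label{eq:var}
\sup_n\sum_ks_{nk}<\infty.
\end{equation}
This condition implies $\sum_ks_{nk}^2\to0$. By Lemma \ref{lem:norm} and \eqref{eq:small}, it also implies that the products $x_{n1}\cdots x_{nk_n}$ are bounded in norm.

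Products of matrices will be compared through the telescoping inequality
\begin{equation}\label{eq:tel}
\Bigl\|\prod_kM_k-\prod_kM_k'\Bigr\|\leq e^{\sum_kc_k}\sum_k\|M_k-M_k'\|,
\end{equation}
valid when $\|M_k\|,\|M_k'\|\leq e^{c_k}$ with $c_k\geq0$.

\section{Products of Normal Variables}

Laws of normal variables need not commute, as we shall see at the end of Section 5. They do commute infinitesimally.

\begin{lem}\label{lem:comm}
If $\mu,\nu$ are compactly supported probability measures on $\mathbb{C}$, then $\Gamma(\mu-\delta_1)$ and $\Gamma(\nu-\delta_1)$ commute.
\end{lem}

\begin{proof}
Since $\Gamma(\mu-\delta_1)=\int\Gamma(\delta_z-\delta_1)\,d\mu(z)$, it suffices to consider $\mu=\delta_z$ and $\nu=\delta_{z'}$. Let $e,f$ be free projections of traces $\varepsilon,\varepsilon'$, and put $a=1+(z-1)e$, $b=1+(z'-1)f$. By the two projection theorem \cite{H}, the trace on $C^*(1,e,f)$ is an integral of normalized traces of representations of dimension at most two. In such a representation $ab$ and $ba$ have the same trace and determinant. They also have the same Hilbert--Schmidt norm, because $a$ and $b$ are normal. The Schur triangular form shows that these three numbers determine a $2\times2$ matrix up to unitary equivalence. Hence $ab$ and $ba$ have the same law, and $T_{\mu_a}T_{\mu_b}=T_{\mu_b}T_{\mu_a}$. Now compare the coefficients of $\varepsilon\varepsilon'$.
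\end{proof}

\begin{thm}\label{thm:normal}
For a centered bounded infinitesimal array of normal variables, the following are equivalent.
\begin{enumerate}
\item The laws of $\Pi_n$ converge to some $\mu\in\D^\times$.
\item The numbers $\lambda_n$ have a nonzero limit, the measures
\[
d\sigma_n(z)=\sum_{k=1}^{k_n}|z-1|^2\,d\mu_{nk}(z)
\]
converge weakly to a finite measure, and the numbers $\sum_k\int(z-1)^2\,d\mu_{nk}(z)$ converge.
\end{enumerate}
In this case $\mu$ is infinitely divisible, and every rearrangement of the rows gives the same limit.
\end{thm}

\begin{proof}
Either condition implies \eqref{eq:var} and the convergence of $\lambda_n$ to a nonzero number. We may therefore take $\lambda_n=1$. The products are then bounded in norm, so any limit of their laws lies in $\D^\times$. Put $L_n=\sum_k(\mu_{nk}-\delta_1)$. By \eqref{eq:small}, $T_{\mu_{nk}}=\exp\Gamma(\mu_{nk}-\delta_1)+O(s_{nk}^2)$. Lemma \ref{lem:comm} and \eqref{eq:tel} now give
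\begin{equation}\label{eq:exp}
\prod_kT_{\mu_{nk}}=\exp\Gamma(L_n)+O\Bigl(\sum_ks_{nk}^2\Bigr),
\end{equation}
uniformly over all orders of the factors. This proves the assertion about rearrangements.

The sequence $L_n$ is bounded in $E_d$, and $L_n(X)=0$. The exponential is injective on matrices with real spectrum, so $L\mapsto\exp\Gamma(L)$ is injective on the cluster points of $L_n$. Thus (1) holds if and only if $L_n$ converges for every $d$, that is, if and only if
\[
\sum_k\int(z-1)^i(\bar z-1)^j\,d\mu_{nk}(z)
\]
converges whenever $i+j\geq2$. For $i,j\geq1$ these numbers are the moments of the measures $\sigma_n$, which have a common compact support. For $i+j\geq3$ they are integrals of continuous functions against $\sigma_n$. The remaining cases are $(2,0)$ and its conjugate. Hence (1) and (2) are equivalent.

Finally, replace $\mu_{nk}$ by $(1-1/j)\delta_1+\mu_{nk}/j$. This replaces $L_n$ by $L_n/j$, so the new products converge to a law $\nu$. By \eqref{eq:exp}, $T_\nu^j=T_\mu$ for every $d$, and so $\nu^{\boxtimes j}=\mu$.
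\end{proof}

Limits with mean zero correspond to the Haar measure $m$ of $\mathbb{T}$ in \cite[Theorem 4.4]{BW}, and for them normality is not needed. The law $m$ satisfies $m\boxtimes m=m$. It commutes with every law, since $ux$ and $xu$ are unitarily equivalent when $u$ is unitary. The laws with $m\boxtimes\mu=\mu$ are the \emph{$R$-diagonal} laws. Such a law is determined by the distribution of $x^*x$; see \cite[Lecture 15]{NS}.

\begin{thm}\label{thm:haar}
Suppose that the products of a bounded infinitesimal array, normal or not, converge to a law $\mu\in\D$ with mean zero. Then $\mu$ is $R$-diagonal and infinitely divisible, and every rearrangement of the rows gives the same limit.
\end{thm}

\begin{proof}
If $\mu=\delta_0$, the moments of $\Pi_n^*\Pi_n$ tend to zero for every order, and H\"older's inequality gives the result. Otherwise, normalize so that $\|x_{nk}\|_2=1$. Then $|\lambda_n|$ has a positive limit, $\prod_k|\tau(x_{nk})|\to0$, and $\sum_kr(x_{nk})=r(\Pi_n)$ is bounded. By Lemma \ref{lem:norm}, all partial products, in any order, are uniformly bounded.

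Let $\mu'$ be a cluster point of the laws for some rearrangement. Fix $d$ and let $l=\dim V_d$. The numbers $-\log|\tau(x_{nk})|$ are nonnegative and uniformly small, and their sum tends to infinity. We can therefore cut each row into $l$ consecutive blocks whose products have means tending to zero. Passing to a subsequence, we get $\mu'=\nu_1\boxtimes\cdots\boxtimes\nu_l$ with $\nu_i(X)=0$. By Lemma \ref{lem:T}(2), each $(I-T_m)T_{\nu_i}$ is strictly upper triangular. Since $I-T_m$ is an idempotent commuting with every $T_\nu$,
\[
(I-T_m)T_{\mu'}=\prod_{i=1}^l(I-T_m)T_{\nu_i}=0.
\]
As $d$ is arbitrary, $\mu'$ is $R$-diagonal. This applies in particular to $\mu$. The distribution of $\Pi_n^*\Pi_n$ does not depend on the order, so $\mu'=\mu$.

Next, $2-2\tau(|x_{nk}|)=\||x_{nk}|-1\|_2^2\leq r(x_{nk})$, and $\max_kr(x_{nk})\to0$. Thus the positive variables $|x_{nk}|$ form a bounded infinitesimal array. The products $|\lambda_n||x_{n1}|\cdots|x_{nk_n}|$ have bounded norms and means bounded away from zero. A subsequence of their laws converges to some $\nu\in\D^\times$, which is infinitely divisible by Theorem \ref{thm:normal}. The $R$-diagonal laws $\mu$ and $m\boxtimes\nu$ give the same distribution to $x^*x$, so they coincide. If $\rho^{\boxtimes j}=\nu$, then $(m\boxtimes\rho)^{\boxtimes j}=\mu$.
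\end{proof}

Let $\mathcal{L}\subset\D$ be the set of limit laws of bounded infinitesimal arrays, and let $\mathcal{N}\subset\mathcal{L}$ be the set of those obtained from normal arrays. Concatenation of rows shows that both are semigroups. The two theorems have the following consequence.

\begin{cor}\label{cor:N}
The semigroup $\mathcal{N}$ is commutative and consists of infinitely divisible laws.
\end{cor}

\section{A Limit Law without Roots}

Let $\eta$ be the law of $\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$ under the normalized trace, and put
\[
L_1=2(\eta-\delta_1),\qquad L_2=\delta_2-\delta_1,\qquad\Gamma_i=\Gamma(L_i).
\]
For $0\leq\varepsilon\leq1/2$, the functional $\delta_1+\varepsilon L_1$ is the law of $1+\alpha$, where $\alpha$ is a partial isometry with $\alpha^2=0$ and $\tau(\alpha\alpha^*)=\varepsilon$. Likewise $\delta_1+\varepsilon L_2$ is the law of $1+e$, where $e$ is a projection of trace $\varepsilon$. For $t>0$, Lemmas \ref{lem:norm} and \ref{lem:T} show that the limits
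\[
\eta_t=\lim_{n\to\infty}\Bigl(\delta_1+\frac tnL_1\Bigr)^{\boxtimes n},\qquad\pi_t=\lim_{n\to\infty}\Bigl(\delta_1+\frac tnL_2\Bigr)^{\boxtimes n}
\]
exist in $\D$, with $T_{\eta_t}=\exp(t\Gamma_1)$ and $T_{\pi_t}=\exp(t\Gamma_2)$. Their means are $1$ and $\exp t$, and $\pi_t\in\mathcal{N}$.

We shall test positivity on the polynomial
\[
P=Y(1-Y)(Y^3-Y^{*3}),\qquad Y=X-1.
\]
Take $d=10$, and write $\langle M\rangle=(MF_{P^*P})(\delta_1)$ for $M\in\operatorname{End}(V_d)$. Thus $\langle T_\nu\rangle=\nu(P^*P)\geq0$ for every $\nu\in\D$.

\begin{lem}\label{lem:second}
We have $\langle I\rangle=\langle\Gamma_i\rangle=\langle\Gamma_i^2\rangle=0$ for $i=1,2$, while
\[
\langle\Gamma_1\Gamma_2\rangle=1,\qquad\langle\Gamma_2\Gamma_1\rangle=4.
\]
\end{lem}

\begin{proof}
The polynomial $P$ vanishes at $1+\alpha$ and at $1+e$, so $\langle I\rangle=\langle\Gamma_i\rangle=0$. For the same reason, the polynomial $\langle T_{\delta_1+\varepsilon L_i}T_{\delta_1+\varepsilon'L_j}\rangle$ in $\varepsilon,\varepsilon'$ vanishes on both axes. Its coefficient of $\varepsilon\varepsilon'$ is $\langle\Gamma_i\Gamma_j\rangle$. Therefore, if $1+y_1$ and $1+y_2$ are free with laws $\delta_1+\varepsilon L_i$ and $\delta_1+\varepsilon L_j$, and $x$ is their product, then
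\begin{equation}\label{eq:P}
\|P(x,x^*)\|_2^2=\langle\Gamma_i\Gamma_j\rangle\varepsilon^2+O(\varepsilon^3).
\end{equation}

Let $\mathcal{A}_1,\mathcal{A}_2$ consist of the $*$-polynomials without constant term in $y_1$ and $y_2$, respectively. A fixed element of either has trace $O(\varepsilon)$. Let $J$ be the $*$-ideal spanned by the alternating products of three or more such elements. When $\{a_1,a_2\}$ is free from $\{b_1,b_2\}$,
\[
\tau(a_1b_1a_2b_2)=\tau(a_1a_2)\tau(b_1)\tau(b_2)+\tau(a_1)\tau(a_2)\bigl(\tau(b_1b_2)-\tau(b_1)\tau(b_2)\bigr).
\]
So an alternating product satisfies $\|c_1c_2c_3\|_2^2=\tau((c_1^*c_1)c_2(c_3c_3^*)c_2^*)=O(\varepsilon^3)$. Each fixed element of $J$ thus has $2$-norm $O(\varepsilon^{3/2})$, and it suffices to calculate $P(x,x^*)$ modulo $J$. Put $y=x-1=y_1+y_2+y_1y_2$.

If $y_1=\alpha_1$ and $y_2=\alpha_2$, then $y^2\equiv\alpha_1\alpha_2+\alpha_2\alpha_1$ and $y^3\equiv0$. Hence $P\equiv0$.

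If $y_1=e_1$ and $y_2=e_2$, then $y^3-y^{*3}$ is congruent to a combination of $e_1e_2$ and $e_2e_1$. Left multiplication by $1-y$ sends both into $J$, so again $P\equiv0$.

In the two mixed cases, $y\,ce\equiv\alpha ce$ and $y\,ec\equiv ec$ for every $*$-polynomial $c$ in $\alpha$ without constant term. Since $\alpha^2=0$, it follows that
\[
y(1-y)\,ce\equiv\alpha ce,\qquad y(1-y)\,ec\equiv0.
\]
For $y=\alpha+e+\alpha e$ we have $y^3\equiv y^2\equiv e+2\alpha e+e\alpha$, and hence
\[
y^3-y^{*3}\equiv(2\alpha-\alpha^*)e+e(\alpha-2\alpha^*),\qquad P\equiv-\alpha\alpha^*e.
\]
For $y=e+\alpha+e\alpha$ we have $y^3\equiv y^2\equiv e+\alpha e+2e\alpha$, and hence
\[
y^3-y^{*3}\equiv(\alpha-2\alpha^*)e+e(2\alpha-\alpha^*),\qquad P\equiv-2\alpha\alpha^*e.
\]
Since $\|\alpha\alpha^*e\|_2^2=\varepsilon^2$, the lemma follows from \eqref{eq:P}.
\end{proof}

\begin{thm}\label{thm:roots}
There is $t_0\in(0,1/2)$ such that the following holds for $0<t<t_0$. Consider the bounded infinitesimal array whose $n$-th row consists of $n$ variables with law $\delta_1+(t/n)L_1$ followed by $n$ variables with law $\delta_1+(t/n)L_2$, and take $\lambda_n=1$.
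\begin{enumerate}
\item The products converge to $\eta_t\boxtimes\pi_t$, and the equation $\nu^{\boxtimes j}=\eta_t\boxtimes\pi_t$ has no solution $\nu\in\D$ for any $j\geq2$.
\item If the rows are rearranged so that the two kinds of variables alternate, the products converge to an infinitely divisible law.
\end{enumerate}
\end{thm}

\begin{proof}
The convergence in (1) follows from the continuity of $\boxtimes$. Suppose that $\nu^{\boxtimes j}=\eta_t\boxtimes\pi_t$. Then $\nu(X)^j=\exp t$. After multiplying the underlying variable by a $j$-th root of unity, we may assume that $\nu(X)>0$. By Lemma \ref{lem:T}(2), $T_\nu$ has positive spectrum. Hence $T_\nu=\exp(H/j)$, where $H$ is the principal logarithm of $T_\nu^j=\exp(t\Gamma_1)\exp(t\Gamma_2)$. For small $t$,
\[
H=t(\Gamma_1+\Gamma_2)+\frac{t^2}2(\Gamma_1\Gamma_2-\Gamma_2\Gamma_1)+O(t^3).
\]
Lemma \ref{lem:second} gives $\langle H\rangle=-3t^2/2+O(t^3)$ and $\langle H^2\rangle=5t^2+O(t^3)$. Consequently
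\[
\nu(P^*P)=\langle\exp(H/j)\rangle=\frac{t^2}{2j}\Bigl(-3+\frac5j+O(t)\Bigr),
\]
with an implied constant independent of $j$. Since $-3+5/j\leq-1/2$, there is $t_0$ such that this is negative for all $t<t_0$ and all $j\geq2$. This contradicts the positivity of $\nu$.

For the alternating order, Lemmas \ref{lem:norm} and \ref{lem:T} show that the products converge to a law $\rho_t\in\D$ with $T_{\rho_t}=\exp(t(\Gamma_1+\Gamma_2))$ for every $d$. Therefore $\rho_t=\rho_{t/j}^{\boxtimes j}$.
\end{proof}

Unbounded roots do not exist either. Suppose that $a,b$ are free affiliated operators and $ab$ is bounded and nonzero. Apply \eqref{eq:factor} to $ea$ and $bf$, where $e,f$ are the spectral projections of $aa^*$ and $b^*b$ for $[0,R]$. Letting $R\to\infty$ shows that $a$ is bounded.

\section{Products of Nonnormal Variables}

For a variable $x$ with $\tau(x)\neq0$, put
\[
u=\frac{x}{\tau(x)},\qquad A=\frac{x^*x}{\tau(x^*x)},\qquad C=x^*x-xx^*.
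\]
Along with $r=\tau(A^2)-1$, we use the covariances $s=\tau(uu^*)-1$ and $p=\tau(uA)-1$. Define
\begin{align*}
D(x)&=r-p-\bar p,\\
N(x)&=\tau(uAu^*)-\tau(uu^*A)+|p|^2-rs=\frac{\tau(C^2)}{2|\tau(x)|^2\|x\|_2^2}+|p|^2-rs,\\
\chi(x)&=\tau(uAu^*A)-\tau(uu^*A^2)=\frac{\tau(C^3)}{3|\tau(x)|^2\|x\|_2^4}.
\end{align*}
These are continuous real functions on $\D^\times$, unchanged by scalar factors. The next proposition says that $(D,N,\chi)$ is a homomorphism into the Heisenberg group. For a product of many factors, $\chi$ is thus the sum of its values on the factors plus twice the signed area between the polygonal path with steps $(D,N)$ and its chord.

\begin{prop}\label{prop:area}
The functions $D$ and $N$ are additive on $(\D^\times,\boxtimes)$, and
\[
\chi(\mu\boxtimes\nu)=\chi(\mu)+\chi(\nu)+D(\mu)N(\nu)-N(\mu)D(\nu).
\]
\end{prop}

\begin{proof}
Let $\{a_1,\dots,a_l\}$ be free from $\{b_1,\dots,b_l\}$, and suppose that all these variables have trace $1$. Write $[i,j]$ and $[i,j,k]$ for the free cumulants of the corresponding $a$'s, and use primes for those of the $b$'s. Indices are taken modulo $l$. In the moment-cumulant formula, mixed cumulants vanish and singletons have weight $1$. Hence
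\begin{equation}\label{eq:mixed}
\tau(a_1b_1\cdots a_lb_l)=\tau(a_1\cdots a_l)+\tau(b_1\cdots b_l)-1+R_l,
\end{equation}
where $R_l$ collects the noncrossing partitions having a nonsingleton block of each kind. Listing these partitions gives $R_2=0$, $R_3=\sum_{i=1}^3[i,i+1][i+1,i+2]'$, and $R_4=\Sigma_1+\Sigma_2+\Sigma_3+\Sigma_4$, where
\begin{align*}
\Sigma_1&=\sum_{i=1}^4[i,i+1]\bigl(\tau(b_{i+1}b_{i+2}b_{i+3})-1\bigr),\\
\Sigma_2&=\sum_{i=1}^4[i,i+2][i,i+1]',\qquad\Sigma_3=\sum_{i=1}^4[i,i+1,i+2][i+2,i+3]',\\
\Sigma_4&=\sum_{i=1}^2\bigl([i,i+1][i+2,i+3][i+1,i+3]'+[i,i+2][i,i+1]'[i+2,i+3]'\bigr).
\end{align*}

Now let $a,b$ be free with laws $\mu,\nu$. Let $u,A,r,s,p,D,N$ refer to $a$, and set
\[
q=p+\bar p,\qquad g=\tau(uu^*A)-1,\qquad h=\tau(uAu^*)-1=r+s+rs.
\]
Then $D=r-q$ and $N=r+s-g+|p|^2$. Also $\kappa_3(u,A,u^*)=h-s-q$ and $\kappa_3(u,u^*,A)=g-s-q$. Denote the same numbers for $b$ by primes, and those for $ab$ by double primes. Put $v=b/\tau(b)$ and $B=bb^*/\tau(bb^*)$. By traciality,
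\[
r'=\tau(B^2)-1,\quad p'=\tau(vB)-1,\quad g'=\tau(v^*vB)-1,\quad h'=\tau(v^*Bv)-1.
\]
We have $s''=s+s'+ss'$, and \eqref{eq:mixed} gives
\begin{gather*}
r''=\tau(ABAB)-1=r+r',\qquad p''=\tau(uBAv)-1=p+p',\\
g''=\tau(uBu^*v^*Av)-1=g+g'+ss'+\bar pp'+p\overline{p'}.
\end{gather*}
The additivity of $D$ and $N$ follows.

Next, $\chi(ab)=W_1-W_2$, where
\[
W_1=\tau(uBABu^*v^*Av),\qquad W_2=\tau(uBu^*v^*ABAv).
\]
Apply \eqref{eq:mixed} with $(a_i)=(u,A,u^*,A)$, $(b_i)=(B,B,v^*,v)$ for $W_1$, and with $(a_i)=(u,u^*,A,A)$, $(b_i)=(B,v^*,B,v)$ for $W_2$. The terms other than $R_4$ contribute $\chi(a)+\chi(b)$ to the difference. The four sums are
\[
\begin{array}{c|l|l}
&W_1&W_2\\\hline
\Sigma_1&qg'+Z_1&sh'+rg'+Z_1\\
\Sigma_2&s(r'+s')+rq'&qq'\\
\Sigma_3&(h-s-q)s'+(g-s-q)r'+Z_3&(g-s-q)q'+Z_3\\
\Sigma_4&|p|^2q'+sr's'+r|p'|^2&rss'+|p|^2r'+q|p'|^2
\end{array}
\]
where $Z_1=2\Re\bigl(\bar p\,(\tau(vB^2)-1)\bigr)$ and $Z_3=2\Re\bigl(\overline{p'}\kappa_3(u,A,A)\bigr)$. Subtracting row by row, we get
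\begin{gather*}
-Dg'-s(r'+s'+r's'),\qquad s(r'+s')+Dq',\\
(D+rs)s'+(g-s-q)D',\qquad-|p|^2D'+D|p'|^2+ss'(r'-r).
\end{gather*}
Since $g-s-q-|p|^2=D-N$, these add up to $(D-N)D'-D(D'-N')=DN'-ND'$.
\end{proof}

The function $N$ measures the total departure of an array from normality.

\begin{lem}\label{lem:Delta}
Suppose that the products of a bounded infinitesimal array converge to $\mu\in\D^\times$, and let $C_{nk}=x_{nk}^*x_{nk}-x_{nk}x_{nk}^*$. Then $\sum_k\|C_{nk}\|_2^2\to2N(\mu)$.
\end{lem}

\begin{proof}
Centering multiplies the $C_{nk}$ by numbers that tend to $1$ uniformly, so we may assume that the array is centered. By \eqref{eq:small}, the quantities $r$, $s$, $p$ and $\tau(C^2)$ of $x_{nk}$ are all $O(s_{nk})$. Thus $2N(x_{nk})=\|C_{nk}\|_2^2+O(s_{nk}^2)$. Sum over $k$, and use \eqref{eq:var} and the additivity and continuity of $N$.
\end{proof}

An infinitely divisible law cannot have too large a value of $|\chi|$.

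\begin{lem}\label{lem:ID}
If $\mu\in\D^\times$ is infinitely divisible, then $\mu\in\mathcal{L}$ and
\[
9\chi(\mu)^2\leq32N(\mu)K(\mu).
\]
\end{lem}

\begin{proof}
Let $x$ have law $\mu$. For each $n$ there is a variable $x_n$ of mean $1$ such that the product of $n$ free copies of $x_n$ has the law of $x/\tau(x)$. Since $\|x_n\|_2\geq1$, inequality \eqref{eq:factor} gives $\|x_n\|\leq\|x\|/|\tau(x)|$. Also $\|x_n\|_2^n=\|x\|_2/|\tau(x)|$, so $\|x_n-1\|_2^2=O(1/n)$. These copies therefore form a bounded infinitesimal array, and $\mu\in\mathcal{L}$.

Let $C_n=x_n^*x_n-x_nx_n^*$. Proposition \ref{prop:area} gives $\chi(\mu)=n\chi(x_n)$, and we also have $K(\mu)=nK(x_n)$. Together with Lemma \ref{lem:Delta}, \eqref{eq:K} and \eqref{eq:small}, this yields
\[
n\tau(C_n^3)\to3\chi(\mu),\qquad n\tau(C_n^2)\to2N(\mu),\qquad n\tau((x_n^*x_n-1)^4)\to K(\mu).
\]
The variables $x_n^*x_n$ and $x_nx_n^*$ have the same distribution, so $\|C_n\|_4\leq2\|x_n^*x_n-1\|_4$. By the Cauchy--Schwarz inequality,
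\[
\tau(C_n^3)^2\leq\tau(C_n^2)\tau(C_n^4)\leq16\,\tau(C_n^2)\,\tau((x_n^*x_n-1)^4).
\]
Multiply by $n^2$ and pass to the limit.
\end{proof}

\begin{thm}\label{thm:sharp}
Suppose that the products of a bounded infinitesimal array converge to a law $\mu\in\D^\times$. Then $\Delta=\lim_n\sum_k\|x_{nk}^*x_{nk}-x_{nk}x_{nk}^*\|_2^2$ exists, and
\begin{equation}\label{eq:gap}
\chi(\pi_t\boxtimes\mu)-\chi(\mu\boxtimes\pi_t)=3t\Delta,\qquad t>0.
\end{equation}
Moreover, the following are equivalent.
\begin{enumerate}
\item $\Delta=0$.
\item $\mu\in\mathcal{N}$.
\item $\mu\boxtimes\pi_t=\pi_t\boxtimes\mu$ for some $t>0$.
\item $\mu\boxtimes\pi_t$ is infinitely divisible for an unbounded set of $t>0$.
\end{enumerate}
\end{thm}

\begin{proof}
By Lemma \ref{lem:Delta}, $\Delta=2N(\mu)$. For a normal variable, $\chi=0$ and $N=|p|^2-rs$. For the law $(1-\varepsilon)\delta_1+\varepsilon\delta_2$, the variables $u-1$ and $A-1$ are proportional, so $N=0$. This law also has $r=9\varepsilon+O(\varepsilon^2)$, $p=3\varepsilon+O(\varepsilon^2)$ and $K=81\varepsilon+O(\varepsilon^2)$. Taking $\varepsilon=t/n$ and $n$-th powers, we obtain
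\[
D(\pi_t)=3t,\qquad N(\pi_t)=\chi(\pi_t)=0,\qquad K(\pi_t)=81t.
\]
Proposition \ref{prop:area} now gives
\[
\chi(\mu\boxtimes\pi_t)=\chi(\mu)-\tfrac32t\Delta,\qquad\chi(\pi_t\boxtimes\mu)=\chi(\mu)+\tfrac32t\Delta.
\]
This proves \eqref{eq:gap} and shows that (3) implies (1). If $\mu\boxtimes\pi_t$ is infinitely divisible, Lemma \ref{lem:ID} gives
\[
9\bigl(\chi(\mu)-\tfrac32t\Delta\bigr)^2\leq16\Delta\,(K(\mu)+81t).
\]
When $\Delta>0$ this fails for all large $t$, so (4) implies (1). Since $\pi_t\in\mathcal{N}$, Corollary \ref{cor:N} shows that (2) implies both (3) and (4).

It remains to deduce (2) from (1). Center the array, and write $x_{nk}=1+a+ib$ with $a,b$ selfadjoint. Left multiplication by $a$ and right multiplication by $b$ are commuting selfadjoint operators on $L^2(\tau)$. Let $a',b'$ be commuting selfadjoint variables whose distribution is the joint spectral measure of these operators at the vector $1$. Then $\tau(a'^jb'^l)=\tau(a^jb^l)$ for all $j,l\geq0$. The variable $x_{nk}'=1+a'+ib'$ is normal, has the same mean and variance as $x_{nk}$, and satisfies $\|x_{nk}'-1\|\leq2\|x_{nk}-1\|$. Taking free copies in each row, we obtain a centered bounded infinitesimal array of normal variables, with laws $\mu_{nk}'$.

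Words of length at most two have the same trace in $a,b$ as in $a',b'$. A word of length between $3$ and $d$ is brought to the form $a^jb^l$ by at most $d^2$ exchanges of adjacent letters. Each exchange alters the trace by $\pm\tau((ab-ba)w)$, where $w$ is a nonempty word in $a,b$. Since $C_{nk}=2i(ab-ba)$ and $\|w\|_2=O(s_{nk}^{1/2})$, it follows that
\[
\sum_k\|\mu_{nk}-\mu_{nk}'\|_d=O\Bigl(\sum_k\|C_{nk}\|_2\,s_{nk}^{1/2}\Bigr).
\]
The right side tends to zero by the Cauchy--Schwarz inequality, (1) and \eqref{eq:var}. By \eqref{eq:tel}, $\prod_kT_{\mu_{nk}}-\prod_kT_{\mu_{nk}'}\to0$ for every $d$. So the normal array, with the same $\lambda_n$, also has limit $\mu$.
\end{proof}

\begin{cor}
The semigroup $\mathcal{N}\cap\D^\times$ is maximal among the subsemigroups of $\D^\times$ that consist of infinitely divisible laws. It is also maximal among the commutative subsemigroups of $\mathcal{L}\cap\D^\times$.
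\end{cor}

\begin{proof}
It has both properties by Corollary \ref{cor:N}, and it contains every $\pi_t$. Let $\mu$ belong to a semigroup of either kind that contains $\mathcal{N}\cap\D^\times$. Then $\mu\in\mathcal{L}$, by Lemma \ref{lem:ID} in the first case. It satisfies (4) or (3) of Theorem \ref{thm:sharp}, and hence $\mu\in\mathcal{N}$.
\end{proof}

Proposition \ref{prop:area} also shows that the error term in \eqref{eq:exp} cannot be improved, even for positive variables. The law $(1-2\varepsilon)\delta_1+\varepsilon\delta_2+\varepsilon\delta_3$ has $s=5\varepsilon$, $p=19\varepsilon$ and $r=73\varepsilon$, each up to $O(\varepsilon^2)$, so $N=-4\varepsilon^2+O(\varepsilon^3)$. Take $\varepsilon=1/n$, and form a row from $n$ variables with this law and $n$ variables with law $(1-\varepsilon)\delta_1+\varepsilon\delta_2$. After centering, $\sum_ks_{nk}^2$ is of order $1/n$. Exchanging the two halves of the row changes $\chi(\Pi_n)$ by $24/n+O(n^{-2})$ in absolute value.

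\begin{thebibliography}{99}

\bibitem{BGT} M. Banna, N. Gilliers and P.-L. Tseng, \emph{Rates of convergence in the free multiplicative central limit theorem}, arXiv:2505.18348.

\bibitem{BB} S. T. Belinschi and H. Bercovici, \emph{Hin\v{c}in's theorem for multiplicative free convolution}, Canad. Math. Bull. \textbf{51} (2008).

\bibitem{BHWZ} H. Bercovici, C.-W. Ho, J.-C. Wang and P. Zhong, \emph{Superconvergence in free probability limit theorems for arbitrary triangular arrays}, arXiv:2202.02240.

\bibitem{BP} H. Bercovici and V. Pata, \emph{Limit laws for products of free and independent random variables}, Studia Math. \textbf{141} (2000).

\bibitem{BW} H. Bercovici and J.-C. Wang, \emph{Limit theorems for free multiplicative convolutions}, arXiv:math/0612278.

\bibitem{Ce} G. C\'ebron, \emph{Free convolution operators and free Hall transform}, J. Funct. Anal. \textbf{265} (2013).

\bibitem{CG} G. P. Chistyakov and F. G\"otze, \emph{Limit theorems in free probability theory II}, Cent. Eur. J. Math. \textbf{6} (2008).

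\bibitem{DHK} B. K. Driver, B. C. Hall and T. Kemp, \emph{The large-$N$ limit of the Segal--Bargmann transform on $\mathbb{U}_N$}, J. Funct. Anal. \textbf{265} (2013).

\bibitem{FHS} U. Franz, T. Hasebe and S. Schlei{\ss}inger, \emph{Monotone increment processes, classical Markov processes, and Loewner chains}, Dissertationes Math. \textbf{552} (2020).

\bibitem{HH} B. C. Hall and C.-W. Ho, \emph{The Brown measure of a family of free multiplicative Brownian motions}, arXiv:2104.07859.

\bibitem{H} P. R. Halmos, \emph{Two subspaces}, Trans. Amer. Math. Soc. \textbf{144} (1969).

\bibitem{K} V. Kargin, \emph{The norm of products of free random variables}, Probab. Theory Related Fields \textbf{139} (2007).

\bibitem{MN} M. Mastnak and A. Nica, \emph{Hopf algebras and the logarithm of the $S$-transform in free probability}, arXiv:0807.4169.

\bibitem{NS} A. Nica and R. Speicher, \emph{Lectures on the Combinatorics of Free Probability}, Cambridge University Press, 2006.

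\bibitem{SH} C.-X. Soong and T. Hasebe, \emph{Khintchine's limit theorem for monotone convolutions}, arXiv:2611.11968.

\bibitem{V} D. Voiculescu, \emph{Multiplication of certain noncommuting random variables}, J. Operator Theory \textbf{18} (1987).

\end{thebibliography}

\end{document}
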